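# Limits of Dispersion for Bandit Pricing: Buyers, Items, and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing several items from observed revenue alone is a basic problem in data-driven mechanism design. Balcan, Dick, and Vitercik considered $n$ buyers who compete for $m$ items in each of $T$ rounds. They showed that if the discontinuities of the revenue are dispersed, discretization gives regret $\tilde O(T^{(m+1)/(m+2)})$. This exponent is optimal for generic Lipschitz functions. For pricing itself, the best lower bound we know of is the single-item bound $\Omega(T^{2/3})$.

We prove that for dispersed markets of unit-demand buyers, their exponent is optimal **if and only if $m\le n$**. With $d=\min\{n,m\}$, every algorithm has regret $\Omega(T^{(d+1)/(d+2)})$, while regret $\tilde O(T^{(n+2)/(n+3)})$ is achievable for any fixed number of items. For all $n$ and $m$, finding $\epsilon$-optimal prices takes $\tilde\Theta(\epsilon^{-(d+2)})$ rounds. Finally, without unit demand, two buyers with gross substitutes valuations already force the exponent $(m+1)/(m+2)$.

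## 1 Introduction

A seller who posts prices rarely sees what her customers were willing to pay. She sees the day's revenue and adjusts the prices. With several items in limited supply, revenue is a volatile function of the prices. A small change can move one buyer to another item, which changes what is left for everyone behind him.

Balcan, Dick, and Vitercik [5] introduced *dispersion* to handle such functions. It requires that few of them be discontinuous in any one small region. They proved that posted prices for sequential buyers satisfy this condition under mild density assumptions. They deduced that a finite-armed bandit algorithm on a grid has regret $\tilde O(T^{(m+1)/(m+2)})$ [5, Theorems 3 and 9, Appendix F.1]. The evidence for this exponent is a lower bound for arbitrary Lipschitz functions [11], which hides a small bump in one of many cells. It is not clear that utility-maximizing buyers can produce such a bump, since changing a buyer's values changes his behavior at distant prices too.

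We show that competing buyers can produce it, and that the number of dimensions in which unit-demand buyers can hide it equals the number of buyers, up to the number of items.

### 1.1 Our contributions

We treat $n$, $m$, and the dispersion parameter $\kappa$ of Section 2 as constants. Asymptotic notation hides factors that depend on them, and a tilde also hides $O(m)$ logarithmic factors. The table lists the exponent of $T$ in the minimax regret for unit-demand buyers, and the number of rounds needed to find $\epsilon$-optimal prices.

| Market | Regret, lower bound | Regret, upper bound | Query complexity |
|---|---|---|---|
| $m\le n$ | $\frac{m+1}{m+2}$ | $\frac{m+1}{m+2}$ (from [5]) | $\tilde\Theta(\epsilon^{-(m+2)})$ |
| $m=n+1$ | $\frac{n+1}{n+2}$ | $\frac{2n+3}{2n+5}$ | $\tilde\Theta(\epsilon^{-(n+2)})$ |
| $m\ge n+2$ | $\frac{n+1}{n+2}$ | $\frac{n+2}{n+3}$ | $\tilde\Theta(\epsilon^{-(n+2)})$ |

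**Online learning.** In the last two rows the upper bound is strictly below $(m+1)/(m+2)$, so the table identifies exactly when the exponent of [5] can be improved. We do not determine the exact regret exponent in those two rows. The upper bounds allow the distribution to change adversarially between rounds. The lower bounds use i.i.d. rounds, with buyers correlated within a round as [5] permits, and hold for all sufficiently large $\kappa$.

**Query complexity.** If revenue lost during learning is not counted, our bounds match for every $n$ and $m$. The problem is then exactly as hard, up to logarithms, as Lipschitz optimization in $\min\{n,m\}$ dimensions.

**Bounded densities and general valuations.** Dispersed markets allow a buyer to have value zero for an item, which the density assumption of [5] excludes. Under that exact assumption, we prove that $(m+1)/(m+2)$ is optimal whenever $n\ge3m$. We also prove it optimal for dispersed markets with two gross substitutes buyers.

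### 1.2 Related work

**Dispersion and Lipschitz bandits.** Balcan, Dick, and Pegden [4] improve the bandit bound of [5] when the learner sees the utility on the whole piece containing its action. We keep the original feedback. The final testing step of our lower bounds is the standard one [11].

**Pricing.** For one item, the optimal regret is $\tilde\Theta(T^{2/3})$ [10] and the query complexity is $\tilde\Theta(\epsilon^{-3})$ [13]. We borrow from [10] the idea of perturbing a flat revenue curve. Later work treats one item with several buyers [9, 15] and one unit-demand buyer with independent item values [16]. For several correlated unit-demand buyers and several items, we know of no bounds better than those of [10] and [5].

**Learning distribution functions.** The closest work is by Castiglioni, Lunghi, and Marchesi [7]. They learn a multivariate cumulative distribution function (CDF) from $\tilde O(\epsilon^{-3})$ one-bit queries in any fixed dimension, which gives $\tilde O(T^{3/4})$ regret for i.i.d. rounds. Their method essentially covers our i.i.d. problem when $n=1$. Lemma 3 and the algorithm of Theorem 3 use their observation that few boxes carry much mass. For one bivariate CDF and i.i.d. rounds they obtain $\tilde O(T^{7/10})$ through a graph on near-optimal points [8]. Lemma 4 is in the same spirit, with the greedy spanner of [1] as the graph.

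Bacchiocchi et al. [3] hide a bump in a CDF by moving mass among the corners of a cell. A cell of side $1/K$ holds only about $K^{-d}$ mass, and their bound stops at $T^{2/3}$. We use the same alternating signs, but competition among buyers lets us bring mass of order $1/K$ into the cell undetected.

**Information-theoretic regret bounds.** Lemma 5 follows the Bayesian analysis of Russo and Van Roy [14], combined with minimax duality as in [6, 12].

## 2 Dispersed markets

In each round, one copy of each item in $[m]$ is offered at prices $\rho\in[0,1]^m$. A *profile* $v$ gives buyer $j\in[n]$ a value $v_j(i)\in[0,1]$ for item $i$. Option $0$, buying nothing, is always available and has $v_j(0)=\rho_0=0$. The buyers arrive in order. Each takes the available option that maximizes $v_j(i)-\rho_i$, with ties going to the smallest index.

Let $S(v,\rho)$ be the set of items sold, and let $u(v,\rho)=\sum_{i\in S(v,\rho)}\rho_i$. For a distribution $\mathcal D$ over profiles, $R_{\mathcal D}(\rho)$ is the expected revenue and $P_{\mathcal D}(\rho)$ is the law of the sold set. We view this law as a vector with basis $\{e_S\}$.

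**Definition 1.** A distribution $\mathcal D$ is *$\kappa$-dispersed* if, for every axis-parallel cube in $[0,1]^m$ of side $w$, the probability that $S(v,\cdot)$ is not constant on the cube is at most $\kappa w$.

This is a per-round form of the condition in [5]. It is preserved under mixtures.

An adversary fixes $\kappa$-dispersed distributions $\mathcal D^{(1)},\dots,\mathcal D^{(T)}$, and the profiles $v^{(t)}\sim\mathcal D^{(t)}$ are independent. The learner posts $\rho^{(t)}$ and sees only $u(v^{(t)},\rho^{(t)})$. Its regret is
$$\mathbb E\Big[\sup_\rho\sum_t u(v^{(t)},\rho)-\sum_t u(v^{(t)},\rho^{(t)})\Big].$$

For an integer $K$, let $\mathcal G$ be the grid of points $\rho_i=(k_i+2^{-i})/K$ with $k\in\{0,\dots,K-1\}^m$. On $\mathcal G$, revenue reveals the sold set $S$, because the fractional part of $Ku$ is $\sum_{i\in S}2^{-i}$.

Say that buyer $j$ *wants* option $i$ if $i=0$ or $v_j(i)>0$.

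**Lemma 1.**
1. Suppose that $\Pr[j\text{ wants }i\text{ and }i',\ v_j(i)-v_j(i')\in I]\le\kappa'|I|$ for all buyers $j$, options $i\ne i'$, and intervals $I$. Then the distribution is $O(\kappa')$-dispersed.
2. If $\mathcal D$ is $\kappa$-dispersed, then $R_{\mathcal D}$ is $L$-Lipschitz in $\ell_\infty$, where $L=m(\kappa+1)$.
3. Restricting the supremum in the regret to $\mathcal G$ changes the regret by $O(T/K+\log K)$.

*Proof.* Unwanted items are never bought. A buyer's preference between two wanted options changes on a cube of side $w$ only if their value difference lies in a fixed interval of length at most $2w$. A union bound gives part 1.

Across such a cube, revenue varies by at most $mw$ if the sold set is constant, and by at most $m$ otherwise. This gives part 2.

For part 3, let $N_k$ count the rounds in which the sold set is not constant on $\prod_i[k_i/K,(k_i+1)/K]$. The loss is at most $mT/K+m\max_kN_k$. By independence, $\mathbb E\max_kN_k\le\ln\sum_k\mathbb Ee^{N_k}\le m\ln K+2\kappa T/K$. ∎

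By part 1, the unit-demand distributions of [5] are dispersed. By part 3, Exp3 [2] on $\mathcal G$ has regret $\tilde O(\sqrt{TK^m}+T/K)$, which recovers their bound. Parts 2 and 3 do not use unit demand.

## 3 Online optimization

We first improve the exponent when items outnumber buyers. The full proof is in Appendices A and B.1.

**Theorem 1.** If $m>n$, there is an algorithm with regret $\tilde O(T^{(n+2)/(n+3)})$. If $m=n+1$, there is one with regret $\tilde O(T^{(2n+3)/(2n+5)})$.

*Proof sketch.* At most $n$ options are chosen in a round. Fix such a set of options and the price differences within it. This cuts the grid into $O(K^{n-1})$ slices. On each slice, the probability that this set is chosen is a CDF in the remaining prices. A guess for a CDF can be verified at $\tilde O(K)$ points, so a guess for the whole market can be verified at $\tilde O(K^n)$ points. A Bayesian learner therefore either knows good prices or knows where to gain information. When $m=n+1$, the verification can use prices almost as profitable as those being verified. ∎

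These algorithms come from the minimax theorem, and we make no claim about their running time. Next, we give the lower bound, proved in Appendix B.2.

**Theorem 2.** Let $d=\min\{n,m\}$. There is a constant $\kappa_0=\kappa_0(d)$ such that every algorithm has regret $\Omega(T^{(d+1)/(d+2)})$ on i.i.d. profiles from some $\kappa_0$-dispersed distribution. This holds even if the algorithm sees the sold set.

*Proof sketch.* Let $z_1,\dots,z_d$ be threshold tests on the prices. We build markets that sell item $d$ according to a Boolean function of the tests, and in which later buyers erase other traces of the computation. For $d=2$ the key identity is
$$(z_1\wedge z_2)+(z_1\vee z_2)=z_1+z_2 .$$
It says that an even mixture of an AND market and an OR market looks, at every price vector, like a mixture of two single-test markets. A similar identity holds for every $d$.

A single random threshold agrees with a given cell of side $1/K$ with probability about $1/K$. On that event we can invisibly substitute markets whose $d$ thresholds all lie in the cell. Tilting the AND market then creates a bump of height $\Omega(1/K)$ in any one of $K^d$ cells. ∎

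## 4 Query complexity

Now suppose the profiles are i.i.d. from an unknown $\kappa$-dispersed $\mathcal D$. The learner must output prices whose expected revenue is within $\epsilon$ of optimal, with probability at least $2/3$.

**Theorem 3.** Let $d=\min\{n,m\}$ and $\kappa\ge\kappa_0(d)$. Then $\Omega(\epsilon^{-(d+2)})$ rounds are necessary and $\tilde O(\epsilon^{-(d+2)})$ rounds suffice.

*Proof sketch.* The lower bound uses the instances of Theorem 2. For the upper bound with $m>n$, we learn the CDF on each of the $\tilde O(\epsilon^{-(n-1)})$ slices in $\tilde O(\epsilon^{-3})$ rounds. The full proof is in Appendix C. ∎

## 5 Bounded densities and general valuations

For unit-demand buyers, [5] assumes that each buyer's values for each pair of items have a bounded joint density. The exponent cannot be improved as a function of $m$ even under this assumption.

**Theorem 4.** Let $m\ge2$ and $n\ge3m$. Every algorithm has regret $\Omega(T^{(m+1)/(m+2)})$ on i.i.d. unit-demand profiles from some distribution whose pairwise joint densities are bounded by a constant depending only on $m$.

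A buyer with a general valuation takes a bundle $b$ of remaining items that maximizes value minus price. We break ties by minimizing $\sum_{i\in b}2^i$, which extends our earlier rule. If all buyers are additive, the market splits into single-item problems, and one copy of Exp3 per item on $\mathcal G$ has regret $\tilde O(T^{2/3})$. One mildly non-additive buyer changes this.

**Theorem 5.** Every algorithm has regret $\Omega(T^{(m+1)/(m+2)})$ on i.i.d. profiles from some $O(1)$-dispersed market with two buyers. The first has an assignment valuation with at most two slots, and the second is additive. Both are therefore gross substitutes.

*Proof sketch for both theorems.* We implement the same identity with different buyers. For Theorem 4, each finely located threshold belongs to a different buyer. For Theorem 5, the first buyer computes the Boolean function and the second erases its traces. The full proofs are in Appendix D. ∎

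## 6 Conclusion

For dispersed unit-demand markets, the discretization algorithm of [5] has the optimal exponent exactly when there are at least as many buyers as items. Otherwise the number of buyers governs the difficulty. It remains open to find the exact regret exponent for $m>n$, to decide whether these lower bounds persist for independent buyers, and to treat welfare feedback.

## A Generic lemmas for slices

In this appendix $m>n$, $K$ is a power of $4$, and $\ell=\log_2(4K)$.

### A.1 Sale probabilities are distribution functions

Fix $S\subseteq[m]$ with $|S|\le n$. When $S$ is sold, the set of chosen options is $S^+=S$ if $|S|=n$, and $S^+=S\cup\{0\}$ otherwise. Put $U=\{0,\dots,m\}\setminus S^+$, $r=|U|\le m$, and $a=\min S^+$. Index grid points by $k$, with $k_0=0$.

An *$S$-slice* is obtained by fixing $k_i-k_a$ for all $i\in S^+$. There are at most $(2K)^{|S^+|-1}\le(2K)^{n-1}$ of them. Within a slice, we identify a grid point with $x=(k_i-k_a)_{i\in U}$. The slice becomes a subset $\Lambda$ of $B_0=\{-K,\dots,K-1\}^U$.

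If some point of $\Lambda$ is coordinatewise at most $x\in\mathbb Z^U$, then there is a largest such point $x^\downarrow$:

- If $0\in S^+$, then $\Lambda=\{0,\dots,K-1\}^U$ and $x^\downarrow_i=\min\{x_i,K-1\}$.
- If $0\in U$, then $\Lambda=\{x:\alpha\le x_0\le\beta,\ 0\le x_i-x_0\le K-1\ \forall i\}$ for some integers $\alpha,\beta$. Here $x^\downarrow_0=\min\{\beta,\min_{i\in U}x_i\}$, and $x_i^\downarrow=\min\{x_i,x_0^\downarrow+K-1\}$ for $i\neq0$.

In both cases $\Lambda$ is closed under coordinatewise minima. The map $x\mapsto x^\downarrow$ fixes $\Lambda$ and is $1$-Lipschitz in $\ell_\infty$ where defined.

**Lemma 2.** For every distribution over profiles and every $S$-slice $\Lambda$, there is a measure $\mu$ on $\Lambda$, of mass at most $1$, with the following property. Its CDF $F(x)=\mu\{\theta:\theta\le x\}$ equals the probability that the sold set at $x^\downarrow$ is $S$, and equals $0$ if $x^\downarrow$ does not exist.

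*Proof.* Fix a profile $v$ and run the market with only the options in $S^+$. This is possible because $0\in S^+$ or $|S^+|=n$. The choices $o_1,\dots,o_n$ depend only on price differences within $S^+$, so they are constant on the slice.

By induction over the buyers, the true market sells exactly $S$ if and only if $\{o_1,\dots,o_n\}=S^+$ and each buyer $j$ prefers $o_j$ to every $i\in U$. For each $i$, the latter condition is a lower bound on $x_i$. So if $S$ is sold anywhere on $\Lambda$, there is a least point $\theta(v)\in\Lambda$ where it is sold, and it is sold exactly on $\{x\in\Lambda:x\ge\theta(v)\}$.

Let $\mu$ be the law of $\theta(v)$ on the event that it exists. For $\theta\in\Lambda$, we have $\theta\le x$ if and only if $x^\downarrow$ exists and $\theta\le x^\downarrow$. ∎

The *probes* of a box $B=\prod_i(\alpha_i,\beta_i]$ are the points $x^\downarrow$ for its $2^r$ corners $x$, when these exist. Given distributions $\mathcal D$ and $\mathcal D'$, let $\delta(\rho)$ be the total variation distance between $P_{\mathcal D}(\rho)$ and $P_{\mathcal D'}(\rho)$. Inclusion–exclusion shows that the corresponding measures satisfy
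$$|\mu'(B)-\mu(B)|\le2^r\max\{\delta(x):x\text{ is a probe of }B\}.\tag{1}$$
An empty maximum is $0$.

### A.2 Certificates

**Definition 2.** A *certificate* for $\mathcal D$ is a set $X\subseteq\mathcal G$ with allowances $\omega(x)\ge1/K$ such that, for every distribution $\mathcal D'$ (dispersed or not) and every $\rho\in\mathcal G$,
$$\delta(\rho)\le(8\ell)^m\Big[\frac1K+\max\{\delta(x):x\in X,\ R_{\mathcal D}(x)\ge R_{\mathcal D}(\rho)-\omega(x)\}\Big].$$
Its *cost* is $\sum_{x\in X}\omega(x)$.

There are at most $2^m$ sets $S$. It therefore suffices to bound $|F'(\rho)-F(\rho)|$ on each slice by $(4\ell)^m$ times the bracket. A point selected several times keeps its largest allowance.

**Lemma 3.** Every distribution has a certificate of cost $\tilde O(K^n)$.

*Proof.* Fix a slice. A *dyadic box* is a box obtained from $B_0$ by repeatedly halving one side. Call it *heavy* if its $\mu$-mass exceeds $1/K$. There are $\ell^r$ shapes, and boxes of one shape are disjoint, so at most $\ell^rK$ boxes are heavy.

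Let $\mathcal F$ consist of $B_0$ and all halves of heavy boxes. Put the probes of these boxes into $X$ with allowance $m$, which makes the revenue constraint vacuous. This costs $\tilde O(K)$ per slice.

If a dyadic box $B$ is not in $\mathcal F$, follow a chain of halvings from $B_0$ to $B$. Its first non-heavy box $B'$ lies in $\mathcal F$ and contains $B$. Hence
$$|\mu'(B)-\mu(B)|\le\max\{\mu(B'),\mu'(B')\}\le1/K+|\mu'(B')-\mu(B')|.$$
By (1), every dyadic box has error at most $1/K+2^r\max_X\delta$. Finally, each set $\{\theta\in B_0:\theta\le x\}$ is a disjoint union of at most $\ell^r$ dyadic boxes. ∎

**Lemma 4.** If $m=n+1$, every $\kappa$-dispersed distribution has a certificate of cost $\tilde O(K^{n-1/2})$.

*Proof.* Sets with $|S^+|<n$ have $O(K^{n-2})$ slices. We treat them as in Lemma 3, at cost $\tilde O(K^{n-1})$. Every other slice has $r=2$, and we handle it at cost $O(\sqrt K)$.

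*Strips.* Cut $B_0$ into $4K$ squares of side $\sqrt K$. Cut each square greedily into strips of consecutive rows, starting at the bottom. A strip is extended as long as its rows other than the lowest have total $\mu$-mass at most $1/K$. Charge each cut to those rows together with the next row. The charged sets are disjoint and each has mass above $1/K$, so there are at most $5K$ strips.

For a strip $B=[\alpha_1,\beta_1]\times[\alpha_2,\beta_2]$, let $B^\circ=(\alpha_1,\beta_1]\times(\alpha_2,\beta_2]$, so that $\mu(B^\circ)\le1/K$. Put the probes of $B^\circ$ into $X$ with allowance $2L/\sqrt K$. They are within $\sqrt K$ of every point of $\Lambda\cap B$ in the coordinates $x$, hence within $2/\sqrt K$ in prices. By Lemma 1, they meet the revenue constraint for every such point.

Let $H=F'-F$. On $B$ we have
$$H(x_1,x_2)=H(x_1,\alpha_2)+H(\alpha_1,x_2)-H(\alpha_1,\alpha_2)+(\mu'-\mu)\big((\alpha_1,x_1]\times(\alpha_2,x_2]\big).$$
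So $H$ has the form $f(x_1)+g(x_2)$, up to an error of at most
$$\zeta=\max\{\mu(B^\circ),\mu'(B^\circ)\}\le1/K+4\max_{\text{probes of }B^\circ}\delta .$$

*A spanner.* View each point of $\Lambda\cap B$ as an edge between its column and its row. This bipartite graph has at most $2\sqrt K$ vertices. Scan the edges in decreasing order of $R_{\mathcal D}$. Keep an edge unless its ends are already joined by a path of at most $2\ell$ kept edges.

The kept graph has no cycle of length at most $2\ell$. A subgraph of minimum degree $3$ would therefore need at least $2^\ell=4K$ vertices, which is too many. Thus every subgraph has a vertex of degree at most $2$, and at most $4\sqrt K$ edges are kept. Put them into $X$ with allowance $1/K$.

The ends of any $\rho\in\Lambda\cap B$ are joined by an odd path of at most $2\ell$ kept edges, each with revenue at least $R_{\mathcal D}(\rho)$. The alternating sum of $f+g$ along this path equals its value at $\rho$. Therefore
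$$|H(\rho)|\le2\ell\max_{\text{path}}\delta+(2\ell+1)\zeta .$$
This is at most $10\ell+4\le(4\ell)^m$ times the bracket in Definition 2. Each strip costs $O(1/\sqrt K)$, so the slice costs $O(\sqrt K)$. ∎

## B Proofs for online optimization (Section 3)

### B.1 Upper bound

**Lemma 5.** If every $\kappa$-dispersed distribution has a certificate of cost at most $\Gamma$, where $\Gamma\ge1$, then some algorithm has regret $\tilde O(T/K+K^2\Gamma)$.

*Proof.* By Lemma 1 it suffices to play on $\mathcal G$, where the sold set is observed, and to compete with the best grid point in hindsight, $\rho^*$. First suppose that the adversary's sequence of distributions is drawn from a known, finitely supported prior.

Fix a round and condition on the history. Let $\pi$ be the law of $\rho^*$ and $\mathcal D$ the law of the current profile. The latter is a mixture of $\kappa$-dispersed distributions, so it has a certificate $(X,\omega)$. Let $\mathcal D_\rho$ be the law of the profile given also $\rho^*=\rho$, and let $\delta_\rho$ be the distance $\delta$ for the pair $\mathcal D,\mathcal D_\rho$.

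Posting $x$ has expected regret $\Delta(x)=\sum_\rho\pi(\rho)R_{\mathcal D_\rho}(\rho)-R_{\mathcal D}(x)$. By Pinsker's inequality, the mutual information between $\rho^*$ and the set sold at $x$ satisfies $I(x)\ge2\sum_\rho\pi(\rho)\delta_\rho(x)^2$.

Put $A=m(8\ell)^m$. We claim that some $x\in\mathcal G$ satisfies
$$\Delta(x)\le3A/K+AK^2\Gamma\,I(x).\tag{2}$$
Suppose not. Then $\Delta>3A/K$ everywhere. If $x\in X$ meets the revenue constraint for $\rho$, then
$$\Delta(x)\le\Delta(\rho)+\omega(x)\le2K\omega(x)\Delta(\rho),$$
because both summands are at least $1/K$. By the AM–GM inequality,
$$A\delta_\rho(x)\le\frac{\Delta(\rho)}2+\frac{A^2\delta_\rho(x)^2}{2\Delta(\rho)}\le\frac{\Delta(\rho)}2+\frac{A^2K\omega(x)\delta_\rho(x)^2}{\Delta(x)} .$$
Let $\bar\Delta=\sum_\rho\pi(\rho)\Delta(\rho)=\sum_\rho\pi(\rho)\big(R_{\mathcal D_\rho}(\rho)-R_{\mathcal D}(\rho)\big)$. Revenue lies in $[0,m]$, so the certificate gives
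$$\bar\Delta\le m\sum_\rho\pi(\rho)\delta_\rho(\rho)\le\frac AK+\frac{\bar\Delta}2+\sum_{x\in X}\frac{A^2K\omega(x)I(x)}{2\Delta(x)}\le\frac AK+\frac{\bar\Delta}2+\frac A{2K}.$$
The last step uses the failure of (2). Thus $\bar\Delta\le3A/K$, a contradiction.

Post a point satisfying (2) in every round. By the chain rule, the expected sum of the information terms is at most $\ln|\mathcal G|=m\ln K$. The Bayesian regret is therefore at most $3AT/K+AK^2\Gamma m\ln K$.

There are finitely many deterministic policies. The vectors listing their regrets under finitely supported priors form a bounded convex set, and each vector has a coordinate no larger than this bound. The minimax theorem, applied to the closure of that set, gives one randomized policy that meets the bound against every adversary. ∎

*Proof of Theorem 1.* If $\Gamma=\tilde O(K^\gamma)$, then taking $K=\Theta(T^{1/(\gamma+3)})$ gives regret $\tilde O(T^{(\gamma+2)/(\gamma+3)})$. Lemma 3 gives $\gamma=n$, and Lemma 4 gives $\gamma=n-1/2$. ∎

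### B.2 Lower bound

We use $d$ items and $d$ buyers, and set all other values to zero. Prices therefore range over $[0,1]^d$. Put
$$\tau=\frac1{20d},\qquad\bar\rho_i=\frac i{4d},\qquad Q=\{\rho:\|\rho-\bar\rho\|_\infty\le\tau\}.$$
Define $q_j(\rho)=\rho_d-\rho_j$ for $j<d$, and $q_d(\rho)=\rho_d$. Threshold vectors $s$ range over $I=\prod_jI_j$, where $I_j=[q_j(\bar\rho)-2\tau,\,q_j(\bar\rho)+2\tau]$. Note that $q(Q)\subseteq I$.

For an integer $K\ge1$, cut the middle quarter of each $I_j$ into $K$ equal open intervals. A *cell* is a product $C=\prod_jC_j$ of such intervals. We say that $\rho$ *hits* $C$ if $q(\rho)\in C$, which implies $\rho\in Q$.

Let $\psi_j$ be $-1$ on the lower half of $C_j$ and $+1$ on its upper half. Define
$$\psi_C(s)=\prod_j\psi_j(s_j),\qquad t_C(\rho)=\prod_j\frac{\operatorname{dist}(q_j(\rho),\mathbb R\setminus C_j)}{|C_j|}.$$
The function $t_C$ vanishes unless $\rho$ hits $C$, and its maximum is $2^{-d}$. For $s_j$ uniform on $C_j$, the $j$th factor of $t_C(\rho)$ equals $\mathbb E[\psi_j(s_j)\mathbf 1\{q_j(\rho)<s_j\}]$. Write $e(v,\rho)=e_{S(v,\rho)}$.

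**Lemma 6.** There are random profiles $Z_j(s)$ and $M_j(s)$, for $j\in[d]$ and $s\in I$, each with $d$ unit-demand buyers, such that:

- **(G1)** $Z_j(s)$ depends on $s$ only through $s_j$. At $\rho\in Q$ it sells $[d]$ if $q_j(\rho)<s_j$, and $[d-1]$ otherwise.
- **(G2)** $\sum_je(M_j(s),\rho)=\sum_je(Z_j(s),\rho)$ for all $s\in I$ and all $\rho\in[0,1]^d$.
- **(G3)** For $s$ uniform on a cell $C$ and every $\rho$, $\ \mathbb E[\psi_C(s)\,e(M_1(s),\rho)]=t_C(\rho)(e_{[d]}-e_{[d-1]})$.
- **(G4)** $Z_j(s)$ is $O(1)$-dispersed for $s$ uniform on $I$, and $M_j(s)$ is $O(K)$-dispersed for $s$ uniform on a cell.

*Proof.* Draw $y$ uniformly from $[1/2,2/3]$ and $V_1,\dots,V_{d-1}$ uniformly from $[3/4,1]$, all independently. We use three kinds of buyer, whose unlisted values are zero.

- The *chooser* $\mathrm{Ch}(J,h)$, for $J\subseteq[d-1]$, values item $d$ at $h$ and each $i\in J$ at $h-s_i$.
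- A *filler* values each $i<d$ at $V_i$.
- A *$j$-filler* is a filler whose value for item $j$ is $y-s_j$ instead.

We have $0<s_i<s_d<y$ for $i<d$. So for $h\in\{s_d,y\}$, the listed values of a chooser lie in $(0,3/4)$. If $J\cup\{d\}$ is available, the chooser buys $d$ exactly when $\rho_d<h$ and $q_i(\rho)<s_i$ for all $i\in J$.

For $d=1$, let $Z_1=M_1=\mathrm{Ch}(\emptyset,s_1)$. For $d\ge2$, the buyers arrive as follows.

| | $Z_j$ | $M_j$ |
|---|---|---|
| $j=1$ | $\mathrm{Ch}(\{1\},y)$; $d-1$ fillers | $\mathrm{Ch}([d-1],s_d)$; $d-1$ fillers |
| $1<j<d$ | $\mathrm{Ch}(\{j\},y)$; $d-1$ $j$-fillers | $\mathrm{Ch}([j-1],y)$; $\mathrm{Ch}(\{j\},y)$; $d-2$ $j$-fillers |
| $j=d$ | $\mathrm{Ch}(\emptyset,s_d)$; $d-1$ fillers | $\mathrm{Ch}([d-1],y)$; $d-2$ fillers; a filler who also values $d$ at $s_d$ |

Fix any $\rho\in[0,1]^d$, and put
$$z_j=\mathbf 1\{q_j(\rho)<s_j\text{ and }\rho_d<y\},\qquad\Pi_j=z_1\cdots z_j .$$
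Let $\Phi=\{i<d:\rho_i<V_i\}$. For $1<j<d$, let $\Phi_j$ be the analogous set for the values of a $j$-filler. Put $\Phi_1=\Phi_d=\Phi$. In row $j$ of the table, no item of $[d-1]\setminus\Phi_j$ is ever bought, because the fillers of that row have the highest values.

*The markets $Z_j$ and $M_1$.* These have $d-1$ fillers, who buy whatever remains of $\Phi_j$. So $Z_j$ sells $\Phi_j$, and it sells $d$ if and only if $z_j=1$. Likewise $M_1$ sells $\Phi$, and it sells $d$ if and only if $\Pi_d=1$.

*The market $M_j$ for $1<j<d$.* The two choosers want no common item except $d$. So $d$ is sold if and only if $\Pi_{j-1}\vee z_j=1$.

Suppose some $i\in\Phi_j$ is unsold. Then each of the $d-2$ fillers bought another item of $\Phi_j$. It follows that $\Phi_j=[d-1]$ and that no chooser bought from $[d-1]$. Since $j\in\Phi_j$, the second chooser bought something, necessarily $d$. Thus $\rho_d<y$, so the first chooser also bought something. That item must lie in $[d-1]$, a contradiction. Hence all of $\Phi_j$ is sold.

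*The market $M_d$.* There are three cases.
- If the chooser buys $d$, the other $d-1$ buyers act as fillers.
- If he buys nothing, then $\rho_d\ge y>s_d$, and again they act as fillers.
- If he buys some $i<d$, the next $d-2$ buyers exhaust $\Phi$. The last buyer then takes $d$ if and only if $z_d=1$.

In all cases $\Phi$ is sold, and $d$ is sold if and only if $\Pi_{d-1}\vee z_d=1$.

*The identity.* For $j\ge2$, the sales of $M_j$ and $Z_j$ differ exactly when $\Pi_{j-1}=1$ and $z_j=0$. If $j<d$, this forces $\rho_j\le\rho_d-s_j<y-s_j$, so $\Phi_j=\Phi$. With $\mathbf g=e_{\Phi\cup\{d\}}-e_\Phi$, we obtain
$$e(M_1,\rho)-e(Z_1,\rho)=(\Pi_d-\Pi_1)\mathbf g,\qquad e(M_j,\rho)-e(Z_j,\rho)=(\Pi_{j-1}-\Pi_j)\mathbf g\quad(j\ge2).\tag{3}$$
These terms sum to zero, which proves (G2).

On $Q$ we have $\rho_d<y$ and $\rho_j\le\bar\rho_j+\tau<\bar\rho_j+\frac14-2\tau\le y-s_j$ for $j<d$. So every $\Phi_j$ equals $[d-1]$, which proves (G1).

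For (G3), write $e(M_1,\rho)=e_\Phi+\mathbf g\prod_j\mathbf 1\{q_j(\rho)<s_j\}$. The set $\Phi$ does not depend on $s$, and $\mathbb E\psi_C=0$. The expectation over $s$ is therefore $t_C(\rho)\mathbf g$. If $t_C(\rho)\ne0$, then $\rho\in Q$ and $\Phi=[d-1]$.

Finally, each difference between a buyer's values for two wanted options is a nonempty signed sum of the independent variables $y,V_i,s_i$. So (G4) follows from Lemma 1. ∎

The rest of the argument uses only (G1)–(G4). Let $\mathcal B$ be the law of $Z_j(s)$ for uniform $j\in[d]$ and $s\in I$. We next make all of $Q$ optimal.

**Lemma 7.** There are constants $\eta,c_0>0$ and $R^*$, and an $O(1)$-dispersed distribution $\mathcal D_0=\eta\mathcal B+(1-\eta)\mathcal P$, such that $\mathcal P$ uses one unit-demand buyer and
$$R_{\mathcal D_0}=R^*\text{ on }Q,\qquad R_{\mathcal D_0}(\rho)\le R^*-c_0\operatorname{dist}_\infty(\rho,Q)\text{ for all }\rho .$$

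*Proof.* By (G1), $R_{\mathcal B}$ is a quadratic polynomial on $Q$. We first remove its cross terms.

For $i<i'$, consider a buyer who values $i$ at $y$ and $i'$ at $y+Y$, where $Y\in[0,1/3]$ is independent of $y$. Fix a sign, and let $\Pr[Y>x]=\tau(1/x\pm x)$ on $[3\tau,1/4]$. This function is decreasing and lies in $(0,1)$. Extend it linearly to the value $1$ at $x=0$ and the value $0$ at $x=1/3$. Then $Y$ has a bounded density.

On $Q$ this buyer always buys, and $x=\rho_{i'}-\rho_i$ lies in $[3\tau,1/4]$. His expected payment is
$$\rho_i+x\Pr[Y>x]=\rho_i+\tau\pm\tau(\rho_{i'}-\rho_i)^2 .$$
Both signs are available. So some mixture $\mathcal B'$ of these markets with $\mathcal B$, giving $\mathcal B$ positive weight, has revenue $\sum_i\phi_i(\rho_i)$ on $Q$ for quadratics $\phi_i$. By Lemma 1, $R_{\mathcal B'}$ is globally $L'$-Lipschitz for a constant $L'$.

For small $\nu>0$, define $r_i=\tau-\nu\phi_i$ on $[\bar\rho_i-\tau,\bar\rho_i+\tau]\subseteq[4\tau,0.3]$. Extend $r_i$ linearly on both sides so that $r_i(0)=r_i(1)=0$. If $\nu$ is small enough, both linear parts have slope at least $\tau/2$ in absolute value. Moreover, $r_i(x)/x$ is then Lipschitz, nonincreasing, and between $0$ and $1$.

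Thus $r_i(x)/x=\Pr[W_i>x]$ for a variable $W_i$ with an atom at $0$ and a bounded density on $(0,1]$. A buyer who values only item $i$, at $W_i$, yields revenue $r_i(\rho_i)$.

Mix these $d$ markets, each with weight $1$, and $\mathcal B'$, with weight $\nu\le\tau/(4L')$. The unnormalized revenue is $d\tau$ on $Q$. Comparing $\rho$ with its coordinatewise projection onto $Q$ shows that it is at most $d\tau-(\tau/4)\operatorname{dist}_\infty(\rho,Q)$ elsewhere. Dividing by $d+\nu$ completes the proof. ∎

**Lemma 8.** There is a constant $\kappa_0$, independent of $K$, such that every cell $C$ has a $\kappa_0$-dispersed distribution $\mathcal D_C$ with
$$P_{\mathcal D_C}(\rho)-P_{\mathcal D_0}(\rho)=\frac{\eta}{4dK}\,t_C(\rho)\,(e_{[d]}-e_{[d-1]})\quad\text{for all }\rho\in[0,1]^d.\tag{4}$$

*Proof.* Modify the component $\mathcal B$ of $\mathcal D_0$. Draw $j$ and $s$ as before, and output $Z_j(s)$ if $s_j\notin C_j$. Otherwise redraw $s$ from $C$ and output $M_j(s)$. The redraw is uniform if $j>1$. If $j=1$, it has density $1+\psi_C$ relative to the uniform law.

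For each $j$, the replacement occurs with probability $1/(4K)$. By (G1), the replaced market is distributed as $Z_j(s)$ with $s$ uniform on $C$. The left side of (4) is therefore
$$\frac\eta{4dK}\,\mathbb E_{s\sim C}\Big[\sum_j\big(e(M_j(s),\rho)-e(Z_j(s),\rho)\big)+\psi_C(s)\,e(M_1(s),\rho)\Big].$$
Now (G2) and (G3) give (4).

The unmodified part of $\mathcal D_C$ is dominated by $\mathcal D_0$. The new part has probability at most $1/(4K)$ and is conditionally $O(K)$-dispersed, by (G4) and $1+\psi_C\le2$. ∎

*Proof of Theorem 2.* By (4) and Lemma 7, prices that miss $C$ earn at most $R^*$ under $\mathcal D_C$. Since $\rho_d\ge1/5$ on $Q$, the best prices earn at least $R^*+c_1/K$, where $c_1=\eta2^{-d}/(20d)$.

Suppose $\rho$ hits $C$. Then each $q_j(\rho)$ lies in the middle quarter of $I_j$. By (G1), the sets $[d]$ and $[d-1]$ each have probability at least $3\eta/8$ under $\mathcal D_0$. Equation (4) moves mass at most $\eta/(8K)$ between them. Bounding KL divergence by $\chi^2$ divergence gives
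$$\mathrm{KL}\big(P_{\mathcal D_0}(\rho)\,\|\,P_{\mathcal D_C}(\rho)\big)\le\frac{2(\eta/8K)^2}{\eta/4}\le\frac1{8K^2}.$$
If $\rho$ misses $C$, the divergence is zero. Let $N_C$ count the rounds whose prices hit $C$. By the chain rule, the laws $\mathbb P_0$ and $\mathbb P_C$ of the whole interaction satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_C)\le\frac{\mathbb E_0N_C}{8K^2}.\tag{5}$$

Take $K=\lceil4T^{1/(d+2)}\rceil$. The $K^d$ cells are disjoint, so some cell has $\mathbb E_0N_C\le T/K^d\le T/4$. For this cell (5) is at most $1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$. Hence $\mathbb E_CN_C\le T/2$. The regret under $\mathcal D_C$ is at least $c_1T/(2K)=\Omega(T^{(d+1)/(d+2)})$. ∎

## C Proofs for query complexity (Section 4)

*Proof of Theorem 3, lower bound.* Suppose an algorithm uses at most $N$ rounds. Take $K=\lfloor c_1/(2\epsilon)\rfloor$, with $\epsilon$ small enough that $K\ge18$. Under $\mathcal D_C$, the output must hit $C$ with probability at least $2/3$.

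By Markov's inequality, some cell satisfies both $\mathbb E_0N_C\le3N/K^d$ and $\mathbb P_0[\text{output hits }C]\le3/K^d\le1/6$. For this cell the total variation distance is at least $1/2$, so the KL divergence is at least $1/2$. By (5), $N\ge K^{d+2}$.

*Upper bound.* If $m\le n$, take $K=\Theta(1/\epsilon)$ and post each grid point $\tilde O(K^2)$ times. By Lemma 1 and Hoeffding's inequality, the empirically best point suffices.

If $m>n$, process each slice of each set $S$ as follows. To *examine* a dyadic box, estimate its mass to within $1/K$ by posting each of its probes $\tilde O(K^2)$ times. Start by examining $B_0$. Whenever an estimate exceeds $2/K$, examine all halves of that box that have not yet been examined.

There are polynomially many dyadic boxes in total, so with probability at least $2/3$ all estimates are accurate. In that event only heavy boxes are split, so $\tilde O(K)$ boxes are examined per slice. We stop if this budget is exceeded.

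Every unexamined dyadic box lies inside a box of mass at most $3/K$, and we estimate its mass by $0$. Summing over dyadic decompositions estimates every sale probability on $\mathcal G$ to within $3\ell^m/K$. By Lemma 1, the grid point with the highest estimated revenue is then $O(\ell^m/K)$-optimal. Taking $K=\tilde\Theta(1/\epsilon)$ uses $\tilde O(K^{n-1}\cdot K\cdot K^2)=\tilde O(\epsilon^{-(n+2)})$ rounds. ∎

## D Proofs for bounded densities and general valuations (Section 5)

In this appendix $d=m$. Both proofs use the following choosers from Lemma 6:

- $Z_j$ has $\mathrm{Ch}(\{j\},y)$ for $j<d$, and $Z_d$ has $\mathrm{Ch}(\emptyset,s_d)$.
- $M_1$ has $\mathrm{Ch}([d-1],s_d)$.
- For $j\ge2$, $M_j$ has $\mathrm{Ch}([j-1],y)$ followed by the chooser of $Z_j$.

*Proof of Theorem 4.* Redefine $q_j(\rho)=\rho_j$ for all $j$, and change $I$ and the cells accordingly. It is still true that $q(Q)\subseteq I$ and that hitting a cell implies $\rho\in Q$.

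Draw $a_1,\dots,a_{d-1}$ independently and uniformly from $[0,1/12]$. The chooser $\mathrm{Ch}(J,h)$ now values $d$ at $h$ and each $i\in J$ at $h+a_i\le3/4$. For $i<d$, *tester $i$* values only item $i$, at $s_i$.

Put all testers before the choosers of $M_j$. Put only tester $j$ before the chooser of $Z_j$, and no tester if $j=d$. End every market with $d-1$ ordinary fillers. This uses at most $2m$ buyers. Define $z_d=\mathbf 1\{\rho_d<s_d\}$ and
$$z_j=\mathbf 1\{\rho_d<y\}\cdot\mathbf 1\{\rho_j<s_j\text{ or }\rho_j-\rho_d>a_j\}\qquad(j<d).$$
The second factor says that item $j$ has gone to its tester or is less attractive than $d$.

Among the items of $[d-1]$, every market sells exactly $\Phi$. Item $d$ is sold according to $z_j$ in $Z_j$, according to $\Pi_d$ in $M_1$, and according to $\Pi_{j-1}\vee z_j$ in $M_j$ for $j\ge2$. So (3) holds, and with it (G2).

On $Q$ we have $\rho_j<\rho_d<y$ for $j<d$, so $z_j=\mathbf 1\{\rho_j<s_j\}$. This gives (G1).

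For $j<d$, the expectation of $\psi_j(s_j)z_j$ over $s_j\in C_j$ is the $j$th factor of $t_C(\rho)$ times $\mathbf 1\{\rho_d<y,\ \rho_j-\rho_d\le a_j\}$. These indicators equal $1$ on $Q$, and $t_C$ vanishes off $Q$. This gives (G3).

Each buyer's values involve at most one coordinate of $s$. Any one or two of his positive values have density $O(1)$ in $\mathcal B$ and $O(K)$ in $M_j$. This gives (G4). The markets $M_j$ occur with probability $O(1/K)$, and the positive values in Lemma 7 have bounded densities. So in $\mathcal D_C$ these densities are all $O(1)$.

It remains to remove the zero values. Pad the market to $n-m$ buyers with all-zero buyers, and replace each zero by an independent uniform draw from $[0,\xi]$. In front, place $m$ *sweepers* whose values are independent and uniform on $[\xi,2\xi]$. Take $\xi=\min\{2\tau,c_0/(4m)\}$. Every pair of values of every buyer now has a bounded joint density.

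The sweepers buy every item priced below $\xi$. Otherwise each of the $m$ sweepers would have bought one of the other $m-1$ items. The later buyers therefore never use their small values. They behave as in the original market, with the swept items priced at $1$.

Nothing is swept when $\rho\in Q$. If something is swept, the effective prices are at distance at least $1/2$ from $Q$. At such prices the sold set has the same law under $\mathcal D_0$ and $\mathcal D_C$, and the total expected revenue is at most $R^*-c_0/2+2m\xi\le R^*$.

Thus (4) still holds, the maximum base revenue is still $R^*$, and nothing changes on $Q$. The proof of Theorem 2 applies as written. ∎

*Proof of Theorem 5.* Return to the forms $q_j$ and the chooser values of Appendix B.2. In each market, merge the one or two choosers listed above into one buyer with a slot for each. His value for a bundle is the best total value of an assignment of distinct items to distinct slots. The second buyer is additive, with value $V_i$ for each $i<d$ and value $0$ for $d$.

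The slots want no common item except $d$. So the first buyer takes $d$ exactly when one of the slots, acting alone, would take it. Any other item he buys lies in $\Phi$, and the second buyer takes the rest of $\Phi$.

Among the items of $[d-1]$, every market therefore sells exactly $\Phi$. Item $d$ is sold according to $z_j$, $\Pi_d$, or $\Pi_{j-1}\vee z_j$, as in Lemma 6. Hence (3) and (G1)–(G3) hold. The sold set is determined by the comparisons $q_j(\rho)<s_j$, $\rho_d<y$, and $\rho_i<V_i$, which gives (G4).

The markets added in Lemma 7 consist of a one-slot buyer and an all-zero buyer. Lemmas 7 and 8 and the proof of Theorem 2 now apply with $d=m$. ∎
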